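# A pole criterion for the order of TC and DC kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tuned-correlated (TC) kernel of regularized system identification has extensions of every order $\delta$, which penalize the $\delta$-th difference of the impulse response. We ask for which systems it pays to estimate $\delta$ by marginal likelihood along with the other hyperparameters. For every stable rational system with infinite impulse response, we show that the squared error accumulated over the first $N$ estimates is almost surely $(\sigma^2E^\star/4+o(1))(\log N)^2$. Here $\sigma^2$ is the noise variance and $E^\star$ is a minimal Green energy determined by the poles. All fixed orders share one and the same constant. If the poles lie in the disc $|1-z|<1$, the estimated order grows at least like $\log N$ and the constant is strictly smaller. If a dominant pole lies outside this disc, the estimated order is $o(\log N)$ and the constant does not improve. For a complex pair just inside the disc, we obtain the order and the error in closed form. The proofs rest on estimates for the spectrum of the kernel that are uniform in its order.

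## 1 Introduction

Kernel-based methods estimate the impulse response of a linear system by regularized least squares, with a penalty that expresses decay and smoothness [1, 2]. The penalty is specified by a kernel, whose hyperparameters are usually tuned by marginal likelihood. Common choices are the diagonal (DI), tuned-correlated (TC) and diagonal-correlated (DC) kernels.

Using the filter interpretation of [3], Zorzi [4] introduced kernels TC$\delta$ and DC$\delta$ of arbitrary order $\delta$. In his simulations, the highest order tried was the best for modes with frequency below $0.1\pi$. For frequencies between $0.6\pi$ and $0.7\pi$, order two was already among the worst. This raises a natural question: which systems benefit from a higher order, by how much, and which order do the data select?

To our knowledge, the available theory does not address this question. The asymptotic results in [5, 6, 7] concern impulse responses of fixed finite length. For infinite impulse responses, convergence rates are studied in [8], and conditions under which stable spline estimators are rate optimal are given in [9]. General rate results for marginal likelihood tuning are in [10]. However, the order will turn out to affect the leading constant of the error, and only if it diverges with the number $N$ of data. We therefore need exact constants, uniformly in $\delta$.

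The purpose of this paper is to provide them. Let $\rho$ be the largest modulus of a pole, and call the poles of modulus $\rho$ *dominant*. We prove that the estimates $\hat g_k$ computed from the first $k$ data satisfy, for a unit white input,
$$\frac1{(\log N)^2}\sum_{k\le N}\|\hat g_k-g\|^2\longrightarrow\frac{\sigma^2}{4}E^\star\quad\text{almost surely},$$
where $E^\star$ is the value of an explicit problem in potential theory. If the order is fixed, $E^\star$ is replaced by $E^\circ=1/\log(1/\rho)$, whatever the order. We show that $E^\star<E^\circ$ if all poles satisfy $|1-p|<1$, and that $E^\star=E^\circ$ if a dominant pole does not. For some systems of the latter kind a growing order would still help, but the marginal likelihood does not select it.

Several tools are classical. The link between widths of Hardy classes, Blaschke products and Green potentials is developed in [11, 12, 13], and weighted equilibrium problems in [14]. We borrow differentiation along a family of equilibrium measures from [15], and the reflection argument from the theory of polarization [16]. Accumulated errors are a standard criterion in order selection [17]. Our passage from the likelihood to the error resembles the information–estimation identity of [18], although here the system is fixed and the prior is estimated.

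Section 2 defines the estimator. Section 3 associates an equilibrium measure with the kernel, and Section 4 uses it to describe the spectrum. Section 5 derives the error constant. Section 6 relates it to the poles, and Section 7 concludes.

*Notation.* $\mathbb D$ is the open unit disc, $C_r$ is the circle $|z|=r$, and $m_r$ is the uniform probability measure on $C_r$. We put $B_r=\log(1/r)$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|v\|_\Phi^2=v^\top\Phi v$. A complex sequence $f\in\ell_2$ is identified with the function $f(z)=\sum_{t\ge1}f_tz^{t-1}$ in the Hardy space $H^2$. The letter $C$ denotes positive constants that may change from line to line and do not depend on $N$ or on the hyperparameters.

## 2 Kernel-based estimation with free order

Consider the model
$$y(t)=\sum_{k\ge1}g_ku(t-k)+e(t),\qquad t=1,\dots,N,$$
where $u(t)=0$ for $t\le0$ and $e$ is white Gaussian noise of known variance $\sigma^2$. In vector form, $y=\mathcal Ag+e$.

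**Assumption 1.** The function $G(z)=\sum_{t\geq 1} g_tz^{-t}$ is rational. Its set of poles $P$, which may contain the origin, satisfies $\rho:=\max_{p\in P}|p|\in(0,1)$. Multiple poles are allowed.

**Assumption 2.** The input is deterministic. There is an infinite symmetric matrix $\Phi$, with $C^{-1}I\preceq\Phi\preceq CI$, such that the leading $T\times T$ block of $\mathcal A^\top\mathcal A/N-\Phi$ tends to zero in norm for $T=\lceil(\log N)^3\rceil$.

Almost every realization of unit Gaussian white noise satisfies Assumption 2 with $\Phi=I$. For a coloured stationary input, $\Phi$ is its covariance matrix, and $\|\hat g-g\|_\Phi^2$ is the excess variance of the prediction error.

Let $\mathcal F$ be the lower triangular Toeplitz matrix with first column $(1,-1,0,\dots)$, and let $\mathcal D=\operatorname{diag}(\beta^{-1},\beta^{-2},\dots)$. Up to a normalization that we absorb in the scale factor $\lambda$, the TC$\delta$ kernel of [4] is
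$$\mathcal K_{\delta,\beta}=(\mathcal F^{-\delta})^\top\mathcal D^{-1}\mathcal F^{-\delta}.$$
The orders $0,1,2$ give DI, TC and TC2. With $\Sigma=\lambda\mathcal A\mathcal K_{\delta,\beta}\mathcal A^\top+\sigma^2I$, the regularized estimate and the negative log-marginal likelihood are
$$\hat g=\lambda\mathcal K_{\delta,\beta}\mathcal A^\top\Sigma^{-1}y,\qquad \ell=\log\det\Sigma+y^\top\Sigma^{-1}y.$$

Fix $0<r_-<\rho<r_+<1$. Let $(\hat\lambda_N,\hat\beta_N,\hat\delta_N)$ be any minimizer of $\ell$ over
$$\lambda\ge0,\qquad r_-^2\le\beta\le r_+^2,\qquad\delta\in\{0,1,\dots,\bar\delta_N\},$$
where $\bar\delta_N$ is the least power of two that is at least $(\log N)^2$. We write $\hat g_N$ for the resulting estimate. We will see that the cap $\bar\delta_N$ is eventually inactive unless $P=\{\rho\}$. If instead $\delta$ is restricted to a fixed finite set, we speak of *bounded order*.

## 3 The equilibrium measure of the kernel

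Let $Q(z)=-\log|1-z|$. For $x=(r,F,d)$ in $X=[r_-,r_+]\times\mathbb R\times[0,\infty)$, put
$$\psi_x=F+dQ,\qquad W=2+|F|+d,$$
and define a real symmetric operator $\mathcal M_x$ by
$$\|f\|_x^2:=f^*\mathcal M_xf=\int|f|^2e^{2\psi_x}\,dm_r.$$
Write $e^F(1-z)^{-d}f(z)=\sum_{j\ge0}\tilde f_jz^j$. Parseval's identity, and Cauchy's estimate on $C_{\sqrt r}$, give
$$\|f\|_x^2=\sum_j|\tilde f_j|^2r^{2j},\qquad|\tilde f_j|\,r^j\le e^{CW}r^{j/2}\|f\|.\tag{1}$$
Since $\mathcal F$ acts as multiplication by $1-z$, it follows that
$$\mathcal M_{(r,F,\delta)}=e^{2F}\beta^{-1}\mathcal K_{\delta,\beta},\qquad\beta=r^2.\tag{2}$$

The Green function of $\mathbb D$, and the potential and energy of a measure $\mu$, are
$$\Gamma(z,w)=\log\left|\frac{1-\bar wz}{z-w}\right|,\qquad U^\mu(z)=\int\Gamma(z,w)\,d\mu(w),\qquad E(\mu)=\int U^\mu d\mu.$$
The energy is a positive definite quadratic form [14]. For $0\le a\le b<1$,
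$$\Gamma(ae^{i\theta},be^{i\theta'})=B_b+\sum_{k\ge1}\frac{a^k(b^{-k}-b^k)}{k}\cos k(\theta-\theta').\tag{3}$$
If $\mu=v\,m_r$ with $v$ bounded, then $U^\mu$ vanishes on $C_1$. Moreover, the inequality $\log(1+t)\le\sqrt t$ gives
$$|U^\mu(z)-U^\mu(z')|\le C\|v\|_\infty|z-z'|^{1/2},\qquad z,z'\in\overline{\mathbb D}.\tag{4}$$

We need two explicit potentials. The first is $U^{m_r}=B_r\omega_r$, where $\omega_r(z)=\min(1,B_{|z|}/B_r)$. The second is the potential $V_r$ of the signed measure
$$d\nu_r=2\sum_{k\ge1}\frac{r^k\cos k\theta}{1-r^{2k}}\,dm_r.$$
By (3), $V_r=Q$ on $|z|\le r$, while
$$V_r(se^{i\theta})=\sum_{k\ge1}\frac{r^{2k}(s^{-k}-s^k)}{k(1-r^{2k})}\cos k\theta,\qquad r\le s\le1.\tag{5}$$
The density of $\nu_r$ is the sum over $j\ge0$ of the Poisson kernels with parameter $r^{2j+1}$, each diminished by one. Hence it is smallest at $\theta=\pi$. Its minimum $-c_r$ and the energy $\chi_r=E(\nu_r)$ are given by
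$$c_r=2\sum_{j\ge0}\frac{r^{2j+1}}{1+r^{2j+1}},\qquad\chi_r=-\sum_{j\ge1}\log(1-r^{2j}).$$

**Proposition 3.1.** *The functional $2\int\psi_x\,d\mu-E(\mu)$ has a unique maximizer $\mu_x$ among the finite positive measures on $C_r$. Denote its mass, support, potential and energy by $n_x$, $S_x$, $U_x$ and $E_x$.*

*(i) The density of $\mu_x$ with respect to $m_r$ is at most $CW$. We have $U_x\ge\psi_x$ on $|z|\le r$, with equality on $S_x$. The maximum equals $E_x$, and $\mu_x=0$ if and only if $\psi_x(r)\le0$.*

*(ii) The measure $\mu_x$ is positively homogeneous in $(F,d)$. The quantities $n_x$, $E_x$ and $U_x$, the last in the uniform norm, are continuous in $x$. Moreover, $U_x(0)=n_xB_r$ and $E_x\ge n_x^2B_r$.*

*(iii) For $h>0$ we have $0\le U_{(r,F+h,d)}-U_x\le h\omega_r$. Hence $n_x$ is Lipschitz in $F$. Moreover, $\partial_FE_x=2n_x$.*

*(iv) If $F=nB_r$ with $n\ge c_rd$, then*
$$\mu_x=nm_r+d\nu_r,\qquad U_x=nB_r\omega_r+dV_r,\qquad E_x=n^2B_r+d^2\chi_r.\tag{6}$$

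*Proof.* (i) The signed measure $\mu^0=(F/B_r)m_r+d\,\nu_r$ has potential $\psi_x$ on $|z|\le r$. Let $v_0\le CW$ be a positive bound for its density. We first maximize over densities $0\le v\le v_0$. A maximizer $\mu$ exists, because this set is weakly compact in $L^2(m_r)$ and $\Gamma$ is square integrable.

Optimality gives $v=v_0$ almost everywhere on $\{U^\mu<\psi_x\}$ and $v=0$ almost everywhere on $\{U^\mu>\psi_x\}$. Thus $U^\mu-U^{\mu^0}$ is superharmonic on the open set where it is negative. By the minimum principle this set is empty. Therefore
$$U^\mu\ge\psi_x\ \text{ on }|z|\le r,\qquad\int(U^\mu-\psi_x)\,d\mu=0.\tag{7}$$
For any positive $\mu'$ on $C_r$ of finite energy, (7) implies
$$2\int\psi_x\,d\mu'-E(\mu')\le2\int U^\mu d\mu'-E(\mu')=E(\mu)-E(\mu-\mu'),$$
with equality throughout for $\mu'=\mu$. So (7) characterizes the unique maximizer. The last claim holds because $Q(re^{i\theta})$ is strictly decreasing in $|\theta|\in[0,\pi]$.

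(ii) Homogeneity follows from (7), and the last two relations from (3). If $x_k\to x$, every subsequence of the densities, viewed as functions of the angle, has a weakly convergent subsequence. Along it the potentials converge uniformly, by (3) and (4). The limit satisfies (7), so it is $\mu_x$.

(iii) Let $V\ge0$ be continuous on $\overline{\mathbb D}$, superharmonic, and at least $\psi_x$ on $C_r$. Then $V\ge U_x$, by the maximum principle on $\mathbb D\setminus S_x$. Apply this to $V=U_{(r,F+h,d)}$, and then, at level $F+h$, to $V=U_x+h\omega_r$. Finally, $E_x$ is a maximum of affine functions of $F$ and has the continuous subgradient $2n_x$.

(iv) In this case $\mu^0$ is positive and satisfies (7). ∎

**Lemma 3.1.** *Let $x_k=(r_k,F_k,d_k)$ satisfy $0<E_{x_k}\le C$ and $r_k\to r$. If $d_k$ is bounded, so is $F_k$. If $d_k\to\infty$, then $U_{x_k}\to0$ locally uniformly on $\mathbb D\setminus\{r\}$.*

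*Proof.* The masses are bounded, and $-d_kQ(r_k)<F_k\le U_{x_k}(0)=n_{x_k}B_{r_k}$. This gives the first claim.

Let $d_k\to\infty$. Suppose that infinitely many supports contain a point with angle $|\theta|\ge\theta_0>0$. At that point $\psi_{x_k}\ge0$, so along this subsequence $U_{x_k}\ge\psi_{x_k}\to\infty$ uniformly on the arc $|\theta|\le\theta_0/2$. This is impossible, because the mean of $U_{x_k}\ge0$ on $C_{r_k}$ is $U_{x_k}(0)$. Hence the supports shrink to the point $r$. Since
$$E_x\ge n_x^2\min_{S_x\times S_x}\Gamma,\tag{8}$$
the masses tend to zero, and the second claim follows. ∎

We can now define the error constant:
$$J_x=\min_{p\in P}U_x(p),\qquad E^\star=\inf\{E_x:\ x\in X,\ J_x\ge1\}.\tag{9}$$
For $d=0$ and $F>0$, (6) gives $E_x/J_x^2=\max(1/B_r,\,B_r/B_\rho^2)$. So the infimum restricted to $d=0$ is
$$E^\circ=1/B_\rho,$$
and it is attained only at $x^\circ=(\rho,1,0)$.

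## 4 Spectral analysis

Let $\zeta_1\ge\zeta_2\ge\cdots$ be the eigenvalues of $\Phi^{1/2}\mathcal M_x\Phi^{1/2}$, and put
$$R(x)=g^\top(\Phi^{-1}+\mathcal M_x)^{-1}g.$$

**Theorem 4.1.** *Uniformly in $x\in X$,*
$$\sum_j\frac{\zeta_j}{1+\zeta_j}=n_x+O(\log W),\tag{10}$$
$$\sum_j\log(1+\zeta_j)=E_x+O\big((1+\sqrt{E_x})\log^2W\big),\tag{11}$$
$$\log R(x)=-2J_x+O(\log W).\tag{12}$$

In words, the kernel behaves like a rational basis with $n_x$ poles, distributed on $C_r$ according to $\mu_x$. As the order grows relative to $n_x$, these poles gather at $\sqrt\beta$, as in a Laguerre model [19]. The next lemma constructs them.

**Lemma 4.1.** *Let $k=\lfloor n_x\rfloor$. There are distinct nodes $z_1,\dots,z_k\in S_x$ with the following properties. Let $b(z)=\prod_j(z-z_j)/(1-\bar z_jz)$, and let $b_j$ be this product without its $j$-th factor. Then*
$$|b|\le W^Ce^{-U_x},\qquad|b_j|\le W^Ce^{-U_x}\qquad\text{on }\mathbb D.$$
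*Moreover, $|b_j(z)|\ge W^{-C}e^{-U_x(z)}$ whenever $z_j$ is a node nearest to $z$.*

*Proof.* Let $z_j=re^{i\theta_j}$, where $\theta_j$ is the least angle such that the arc $[0,\theta_j]$ has mass $j$. Both arcs between two nodes have mass at least one. Hence the nodes are $2\epsilon$ apart, with $\epsilon=1/(CW)$.

Put $\Gamma_\epsilon=\min(\Gamma,\log(2/\epsilon))$. Since $\Gamma(z,w)\le\log(2/|z-w|)$, we have $\Gamma_\epsilon=\Gamma$ for $|z-w|\ge\epsilon$, and
$$0\le\int(\Gamma-\Gamma_\epsilon)(z,w)\,d\mu_x(w)\le CW\int\log^+\frac{\epsilon}{|z-w|}\,dm_r(w)\le C.$$
The superlevel sets of $\Gamma(z,\cdot)$ are discs, so $\Gamma_\epsilon(z,\cdot)$ has total variation at most $2\log(2/\epsilon)$ on $C_r$. The distribution functions of $\mu_x$ and of the counting measure of the nodes differ by at most one. Integration by parts therefore gives
$$\sum_j\Gamma_\epsilon(z,z_j)=U_x(z)+O(\log W),$$
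and this remains true if one term is omitted.

The upper bounds follow from $-\log|b|=\sum_j\Gamma(\cdot,z_j)$ and $\Gamma\ge\Gamma_\epsilon$. The lower bound follows because all nodes other than a nearest one are at distance at least $\epsilon$ from $z$. ∎

*Proof of Theorem 4.1.* Splitting the series $\sum_j\tilde f_jz^j$ at an integer $m\ge1$ and using (1), we get
$$|f(z)|e^{\psi_x(z)}\le\sqrt m\,\|f\|_x+e^{CW}r^{m/2}\|f\|,\qquad z\in C_r.\tag{13}$$

*Eigenvalues.* The subspace $bH^2$ has codimension $k$. On it $\|f\|_x\le W^C\|f\|$, because $|b|e^{\psi_x}\le W^C$ on $C_r$.

The span of $b_1,\dots,b_k$ has dimension $k$, and its elements satisfy $f=\sum_jf(z_j)b_j/b_j(z_j)$. Since $\|b_j\|=1$ and $U_x(z_j)=\psi_x(z_j)$,
$$\|f\|\le W^C\sum_j|f(z_j)|e^{\psi_x(z_j)}.$$
Insert (13), with $m$ a sufficiently large multiple of $W$, and recall that $k\le CW$. This gives $\|f\|\le W^C\|f\|_x$ on the span. By the min-max principle and the bounds on $\Phi$,
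$$\zeta_{k+1}\le W^C,\qquad\zeta_k\ge W^{-C}\ \text{ if }k\ge1.\tag{14}$$

*Traces.* Let $\kappa(t)=\#\{j:\zeta_j>e^{2t}\}$. Lowering $F$ by $t$ multiplies the eigenvalues by $e^{-2t}$. Apply (14) at the levels $F-t\pm C'\log(W+|t|)$, with $C'$ large. Since the mass is Lipschitz in $F$, we obtain
$$\kappa(t)=n_{(r,F-t,d)}+O(\log(W+|t|)).\tag{15}$$
We now use $\sum_j\varphi(\zeta_j)=\int_{\mathbb R}\kappa(t)\frac{d}{dt}\varphi(e^{2t})\,dt$ for the two functions $\varphi$ in (10) and (11). In (10), the weight $\frac d{dt}\varphi(e^{2t})$ has integral one and is $O(e^{-2|t|})$. Since $\kappa(t)=n_x+O(|t|+\log W)$, (10) follows.

In (11), the weight is $2\cdot\mathbf 1_{t>0}+O(e^{-2|t|})$. Both $\kappa(t)$ and $n_{(r,F-t,d)}$ vanish for $t>\psi_x(r)+C$. Also, $2\int_0^\infty n_{(r,F-t,d)}\,dt=E_x$ by Proposition 3.1(iii). So the error in (11) is $O\big(n_x+(1+\psi_x(r)^+)\log W\big)$.

Here $n_x\le C\sqrt{E_x}$. To bound $\psi_x(r)$, let $\mu'$ be the uniform probability measure on the arc $|\theta|\le1/W$ of $C_r$. Then $E(\mu')\le C\log W$, and by the Cauchy–Schwarz inequality
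$$\psi_x(r)-C\le\int U_x\,d\mu'\le C\sqrt{E_x\log W}.$$
This proves (11).

*The quadratic form.* Up to constant factors, $R(x)$ is the supremum of $|g^\top f|^2$ subject to $\|f\|^2+\|f\|_x^2\le1$. Moreover,
$$g^\top f=\frac1{2\pi i}\oint G(z)f(z)\,dz,$$
where the contour lies in $\mathbb D$ and surrounds $P$.

For the upper bound we may take $f$ to be a polynomial. Let $\Xi\ge0$ be the Poisson integral of $\log^+|f|$ on $C_1$. As $\|f\|\le1$, we have $\Xi\le C$ on $|z|\le r_+$. The function $\log|f|+U_x-\Xi$ is subharmonic off $S_x$, nonpositive on $C_1$, and at most $C\log W$ on $S_x$ by (13). Hence $|f|\le W^Ce^{-U_x}$ on $|z|\le r_+$. Now integrate over circles of radius $1/(CW^2)$ around the poles. On each of them $|G|\le W^C$, and $U_x$ is within $O(1)$ of its value at the centre, by (4). Thus $|g^\top f|\le W^Ce^{-J_x}$.

For the lower bound, write $G=G_1/G_2$ with coprime polynomials and fix $p\in P$. Take
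$$f(z)=\frac{G_2(z)}{(z-p)G_1(p)}\,b_j(z),$$
where $z_j$ is a node nearest to $p$. If $k=0$, use $b=1$ in place of $b_j$. Then $\|f\|+\|f\|_x\le W^C$ and $|g^\top f|=|b_j(p)|\ge W^{-C}e^{-U_x(p)}$. This proves (12). ∎

**Remark 1.** By (2), (6) and (14), the $k$-th eigenvalue of $\mathcal K_{\delta,\beta}$ is $\beta^k(k+1)^{O(1)}$ as soon as $k\ge c_r\delta+1$. On the exponential scale, the order thus affects only the first $c_r\delta+1$ eigenvalues. This explains why a bounded order cannot change the error constant.

## 5 Asymptotic error of the estimator

**Theorem 5.1.** *Under Assumptions 1 and 2, almost surely,*
$$\lim_{N\to\infty}\frac1{(\log N)^2}\sum_{k\le N}\|\hat g_k-g\|_\Phi^2=\frac{\sigma^2}4E^\star.\tag{16}$$
*For bounded order, the limit is $\sigma^2E^\circ/4$. For free order, the rescaled hyperparameters*
$$\tilde x_N=\Big(\hat\beta_N^{1/2},\ \frac{\log(N\hat\lambda_N\hat\beta_N/\sigma^2)}{\log N},\ \frac{2\hat\delta_N}{\log N}\Big)$$
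*satisfy $E_{\tilde x_N}\to E^\star$ and $\liminf J_{\tilde x_N}\ge1$ almost surely.*

By scaling we may assume that $\sigma=1$. Put $L=\frac12\log N$. We describe the hyperparameters by $x=(r,F,\delta)$, with $r^2=\beta$ and $e^{2F}=N\lambda\beta$. By (2), $N\lambda\mathcal K_{\delta,\beta}=\mathcal M_x$. Define
$$D(x)=\sum_j\Big(\log(1+\zeta_j)-\frac{\zeta_j}{1+\zeta_j}\Big)\ge0,\qquad\Lambda_s(x)=D(x)+e^{2s}R(x).$$
We will show that $\Lambda_L$ approximates $\ell-\|e\|^2$. Given a cap $\bar\delta$, let $\Theta$ be the set of $x\in X$ with integer order at most $\bar\delta$, and let $\phi(s)=\inf_\Theta\Lambda_s$. The function $\phi$ is nondecreasing. Finally, put $C_0=18\max_{|z|\le r_+}|Q(z)|$.

**Lemma 5.1.** *As $s\to\infty$, uniformly for $s^2\le\bar\delta\le9s^2$, we have $\phi(s)=E^\star s^2+o(s^2)$. Every $x\in\Theta$ with $\Lambda_s(x)=O(s^2)$ satisfies*
$$|F|\le C_0s^2,\qquad J_x\ge s-O(\log s),\qquad E_x=D(x)+o(s^2).\tag{17}$$
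*For bounded order, the same holds with $E^\circ$ in place of $E^\star$.*

*Proof.* If $|F|\ge C_0s^2$, then $|\psi_x-F|\le|F|/2$ on $C_r$. For negative $F$ this gives $\|\mathcal M_x\|\le e^{-C_0s^2}$, so $R(x)\ge1/C$. For positive $F$ it gives
$$e^F\operatorname{diag}(1,r^2,r^4,\dots)\preceq\mathcal M_x\preceq e^{3F}\operatorname{diag}(1,r^2,r^4,\dots).\tag{18}$$
The first $\lfloor s\rfloor$ entries on the left exceed $e^{F/2}$, so $D(x)\ge sF/3$. Both cases contradict $\Lambda_s(x)=O(s^2)$. Hence $W=O(s^2)$, and the rest of (17) follows from Theorem 4.1.

By homogeneity $E_x\ge E^\star J_x^2$, which gives the lower bound for $\phi$. For bounded order, Lemma 3.1 shows that the points $(r,F/s,\delta/s)$ stay in a compact set. Their limit points have $d=0$ and $J\ge1$, hence energy at least $E^\circ$.

For the upper bound, take $(r,F,d)$ with $J>1$ and energy close to $E^\star$, and evaluate $\Lambda_s$ at $(r,sF,\lfloor sd\rfloor)$. By continuity, homogeneity and Theorem 4.1, $e^{2s}R\to0$ and $D/s^2\to E_{(r,F,d)}$. For bounded order, use $(\rho,(1+\epsilon)s,\delta)$ and let $\epsilon\downarrow0$. ∎

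From now on, $\bar\delta=\bar\delta_N\in[4L^2,8L^2]$.

**Lemma 5.2.** *There is a deterministic sequence $\epsilon_N\to0$ with the following property. Let $N$ be large, let $\sqrt L\le\tau\le L^{3/2}$, and put*
$$\eta(x)=\epsilon_N\big(n_x+NR(x)\big)+\tau\log L.$$
*With probability at least $1-L^Ce^{-\tau}$, all $x\in\Theta$ with $|F|\le C_0L^2$ satisfy*
$$\big|\ell(x)-\|e\|^2-\Lambda_L(x)\big|\le\eta(x),\tag{19}$$
$$\big|N\|\hat g(x)-g\|_\Phi^2-NR(x)\big|\le\eta(x)\qquad\text{if }\partial_F\ell(x)=0.\tag{20}$$

*Proof.* *Truncation.* In this range, the $(t,t')$ entry of $\mathcal M_x$ is at most $e^{CL^2}r_+^{t+t'}$ in modulus. Truncating $\mathcal M_x$ and $g$ to their first $T$ coordinates thus changes them by $O(e^{-L^3/C})$, in trace norm and Euclidean norm respectively. We have $\|\mathcal A\|\le CN$ and $\Sigma\succeq I$. Hence, when $\|e\|^2\le4N$, the truncation changes $\ell$, $\partial_F\ell$ and $\sqrt N(\hat g-g)$ by $o(1)$. The same is true of $D$, $NR$ and the sum in (10). We therefore work with the truncations, written $M$ and $g$.

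Let $\Phi_N$ be the leading block of $\mathcal A^\top\mathcal A/N$. The first $T$ columns of $\mathcal A$ equal $\sqrt N\,Y\Phi_N^{1/2}$, where $Y^\top Y=I$. Put
$$\xi=Y^\top e,\qquad a=\sqrt N\,\Phi_N^{1/2}g,\qquad Z=\Phi_N^{1/2}M\Phi_N^{1/2},\qquad H=Z(I+Z)^{-1}.$$
Then $\xi$ is standard Gaussian in $\mathbb R^T$, and
$$\ell-\|e\|^2=\log\det(I+Z)+a^\top(I-H)a+2a^\top(I-H)\xi-\xi^\top H\xi.\tag{21}$$
Furthermore,
$$\tfrac12\partial_F\ell=\operatorname{tr}H-(a+\xi)^\top H(I-H)(a+\xi),\qquad\sqrt N\,\Phi_N^{1/2}(\hat g-g)=H\xi-(I-H)a.\tag{22}$$
Subtract the first expression in (22) from the squared norm of the second. The cross terms cancel, leaving the identity
$$N\|\hat g-g\|_{\Phi_N}^2=a^\top(I-H)a+(\xi^\top H\xi-\operatorname{tr}H)+\tfrac12\partial_F\ell.\tag{23}$$

*Deterministic terms.* By Assumption 2, $\Phi_N$ lies between $1-o(1)$ and $1+o(1)$ times the leading block of $\Phi$. Replacing one by the other changes each eigenvalue of $Z$ by a factor $1+o(1)$. The same holds for $a^\top(I-H)a=Ng^\top(\Phi_N^{-1}+M)^{-1}g$. Using (10), we obtain uniformly in $x$
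$$\begin{aligned}a^\top(I-H)a&=(1+o(1))NR(x)+o(1),\\ \operatorname{tr}H&=(1+o(1))n_x+O(\log L),\\ \log\det(I+Z)-\operatorname{tr}H&=D(x)+o(n_x+\log L).\end{aligned}\tag{24}$$

*Noise terms.* Since $0\preceq H\preceq I$, [20, Lemma 1] gives
$$\mathbb P\big(|\xi^\top H\xi-\operatorname{tr}H|>2\sqrt{\tau\operatorname{tr}H}+2\tau\big)\le2e^{-\tau}.$$
Combining this with the Gaussian tail bound, for each fixed $x$ we have, with probability at least $1-4e^{-\tau}$,
$$|\xi^\top H\xi-\operatorname{tr}H|+|a^\top(I-H)\xi|\le C\sqrt{\tau\big(\operatorname{tr}H+a^\top(I-H)a\big)}+C\tau.\tag{25}$$

To make this uniform, note that $\partial_FM=2M$. Splitting the series in (1) at $j=T$ shows that $0\preceq r\partial_rM\preceq2TM+I$. So there is a grid of at most $L^C$ points such that each $x$ has a grid point $x'$ with
$$(1-1/T)(I+Z')\preceq I+Z\preceq(1+1/T)(I+Z').$$
Then $H-H'=(I-H')^{1/2}\Delta(I-H')^{1/2}$ for a matrix $\Delta$ with $\|\Delta\|\le2/T$.

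Suppose that $\|\xi\|^2\le4T$. Passing from $x'$ to $x$ changes $\xi^\top H\xi$ and $\operatorname{tr}H$ by $O(1)$. It changes $a^\top(I-H)a$ by a factor $1+O(1/T)$, and $a^\top(I-H)\xi$ by $O\big(\sqrt{a^\top(I-H)a}\big)$. The events $\|\xi\|^2>4T$ and $\|e\|^2>4N$ each have probability at most $e^{-T/2}$. A union bound therefore gives (25) for all $x$, with the stated probability.

Finally, use $C\sqrt{\tau t}\le C^2t/\log L+\frac14\tau\log L$ in (25), and insert (24) and (25) into (21) and (23). ∎

*Proof of Theorem 5.1.* We treat free order. The proof of the limit for bounded order is identical.

*Step 1: extreme values of $\lambda$.* Let $\Pi_k$ be the projection onto the span of the first $k$ columns of $\mathcal A$. By the Borel–Cantelli lemma, almost surely for large $N$, the conclusion of Lemma 5.2 holds with $\tau=L^{3/2}$, and
$$\|e\|^2\le4N,\qquad|e^\top\mathcal Ag|\le L\|\mathcal Ag\|,\qquad\|\Pi_ke\|^2\le4k\ \text{ for all }k\ge L^2.$$
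Choose $x^*\in\Theta$ with $\Lambda_L(x^*)\le\phi(L)+1$. By (17) and (19), $\ell(x^*)\le\|e\|^2+CL^2$.

If $F\le-C_0L^2$ or $\lambda=0$, then $\Sigma\preceq(1+N^{-2})I$. Hence $\ell\ge\|y\|^2-1\ge\|e\|^2+N/C$.

If $F\ge C_0L^2$, the lower bound in (18) gives $\log\det\Sigma\ge LF/3$. Take $k=\lceil C'F\rceil$ with $C'$ large. The upper bound in (18) gives $\Sigma^{-1}\succeq(1+N^{-2})^{-1}(I-\Pi_k)$, and we also have $\|(I-\Pi_k)\mathcal Ag\|\le N^{-2}$. Thus
$$\ell\ge\|e\|^2+LF/3-4k-1\ge\|e\|^2+L^3/C.$$
Consequently the minimizer $\hat x$ has $|F|<C_0L^2$, and $\partial_F\ell(\hat x)=0$.

*Step 2: the hyperparameters.* By (19),
$$\Lambda_L(\hat x)\le\phi(L)+1+\eta(\hat x)+\eta(x^*).\tag{26}$$
For $|F|\le C_0L^2$, Theorem 4.1 gives $n_x\le C\sqrt{E_x}\le C(\sqrt{D(x)}+\log^2L)$. Hence (26) yields first $\Lambda_L(\hat x)=O(L^2)$, and then $\Lambda_L(\hat x)=\phi(L)+o(L^2)$. The claims on $\tilde x_N$ now follow from Lemma 5.1 and homogeneity. Using also (20), we record that
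$$n_{\hat x}+n_{x^*}=O(L),\qquad N\|\hat g_N-g\|_\Phi^2=O(L^2).\tag{27}$$

*Step 3: the error as a difference quotient.* Fix $h\in(0,1)$ and put $\Delta_N^\pm=|\phi(L\pm h)-\phi(L)|$. For $x\in\Theta$, let $\gamma(x)=\Lambda_L(x)-\phi(L)$. The inequalities $\phi(L\pm h)\le\Lambda_L(x)+(e^{\pm2h}-1)NR(x)$ give
$$\frac{\Delta_N^+-\gamma(x)}{e^{2h}-1}\le NR(x)\le\frac{\Delta_N^-+\gamma(x)}{1-e^{-2h}}.\tag{28}$$
Let $\mathcal G_N$ be the event of Lemma 5.2 with $\tau=\sqrt L$. On this event, (26) and (27) give
$$\gamma(\hat x)\le\epsilon_N\big(NR(\hat x)+NR(x^*)\big)+o(L).$$
Applying the upper bound in (28) to $\hat x$ and $x^*$, we find that $\gamma(\hat x)=o(\Delta_N^-+L)$. Hence, by (20) and (28), on $\mathcal G_N$
$$\frac{\Delta_N^+}{e^{2h}-1}-o(\Delta_N^-+L)\le N\|\hat g_N-g\|_\Phi^2\le\frac{\Delta_N^-}{1-e^{-2h}}+o(\Delta_N^-+L).\tag{29}$$
Off $\mathcal G_N$, all terms in (29) are still $O(L^2)$, by (27). Since $\sum_NN^{-1}L^{C}e^{-\sqrt L}<\infty$, the indices at which $\mathcal G_N$ fails contribute an almost surely finite amount when (29) is divided by $N$ and summed.

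*Step 4: summation.* Consider a block of consecutive indices $k$ on which $\bar\delta_k$ is constant, and let $\frac12\log k$ run from $s_1$ to $s_2$. On this block $\phi$ is a single monotone function. Comparing sums with integrals and using Lemma 5.1,
$$\sum_k\frac{\Delta_k^\pm}k=\pm2\int_{s_1}^{s_2}\big(\phi(s\pm h)-\phi(s)\big)\,ds+o(1)=2hE^\star(s_2^2-s_1^2)+o(s_2^2).$$
The endpoints of the maximal blocks grow geometrically in $s$. Therefore $\sum_{k\le N}\Delta_k^\pm/k=2hE^\star L^2+o(L^2)$. By (29), all limit points of $L^{-2}\sum_{k\le N}\|\hat g_k-g\|_\Phi^2$ lie between $2hE^\star/(e^{2h}-1)$ and $2hE^\star/(1-e^{-2h})$. Letting $h\downarrow0$ proves (16). ∎

**Remark 2.** The DC$\delta$ kernel of [4] replaces the filter $(1-z)^\delta$ by $(1-z)^{\delta-1}(1-\alpha z)$, with $0\le\alpha\le1$. This multiplies the weight $e^{2\psi_x}$ by $|1-z|^2/|1-\alpha z|^2$. On $|z|\le r_+$ this factor is bounded above and below, and its logarithmic derivative in $\alpha$ is bounded. So Theorem 4.1 is unchanged, and $\alpha$ can be added to the grid in Lemma 5.2. Theorem 5.1 therefore holds with the same constants when $\alpha$ is also tuned. In particular, the generalized-correlated kernel of [4], whose order is at most two, has constant $E^\circ$.

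## 6 The role of the poles

It remains to compare $E^\star$ with $E^\circ$. The disc $|1-z|<1$ enters through the following inequality.

**Proposition 6.1.** *Let $0<|p|<1$ and $|1-p|\ge1$. For every $x\in X$,*
$$U_x(p)^2\le B_{|p|}E_x.$$
*The inequality is strict if $d>0$ and $\mu_x\ne0$.*

*Proof.* We first show that $U_x(p)\le U_x(0)$. Let $z^\sharp$ be the reflection of $z$ in the perpendicular bisector of $[0,p]$, and let $\Omega=\{z\in\mathbb D:|z-p|<|z|\}$. The hypothesis $|1-p|\ge1$ says that $1$ lies in the same closed half-plane as $0$. Hence
$$|z^\sharp|\le|z|,\qquad|1-z^\sharp|\le|1-z|\qquad\text{for }z\in\overline\Omega.$$
The function $U_x(z)-U_x(z^\sharp)$ is continuous on $\overline\Omega$, subharmonic on $\Omega\setminus S_x$, and nonpositive on $\partial\Omega$. It is also nonpositive on $\Omega\cap S_x$, where
$$U_x(z)=\psi_x(z)\le\psi_x(z^\sharp)\le U_x(z^\sharp).$$
The maximum principle, applied at $z=p$, gives $U_x(p)\le U_x(0)=n_xB_r$.

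By Proposition 3.1(iii), $U_x(p)$ is Lipschitz in $F$, and for almost every $F$
$$\partial_F\big(U_x(p)^2\big)\le2n_xB_r\,\omega_r(p)\le2n_xB_{|p|}=B_{|p|}\,\partial_FE_x.$$
So $B_{|p|}E_x-U_x(p)^2$ is nondecreasing in $F$. It vanishes for $F\le-dQ(r)$, which proves the inequality.

Let $d>0$. As $F\downarrow-dQ(r)$, the support shrinks to the point $r\ne p$. Then $U_x(p)/n_x$ stays bounded, while $E_x/n_x^2\to\infty$ by (8). So the difference is positive just above $-dQ(r)$, and hence for all larger $F$. ∎

**Theorem 6.1.** *Under Assumptions 1 and 2, the following statements hold, the limits being almost sure.*

*(a) If some dominant pole satisfies $|1-p|\ge1$, then*
$$E^\star=E^\circ,\qquad\hat\delta_N/\log N\to0,\qquad\hat\beta_N\to\rho^2.$$

*(b) If all poles satisfy $|1-p|<1$, then*
$$E^\star<E^\circ,\qquad\liminf\hat\delta_N/\log N>0.$$
*The same holds under the weaker condition that $|1-p|\,|1-p'|<1$ for every dominant pole $p$ and every pole $p'$.*

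*(c) $E^\star=0$ if and only if $P=\{\rho\}$. In all other cases $\hat\delta_N=O(\log N)$, the infimum in (9) is attained, and every limit point of $\tilde x_N$ attains it.*

*Proof.* (c) Suppose that $P\ne\{\rho\}$. Then for every $r>0$ some pole differs from $r$. By Lemma 3.1, any sequence with bounded energy and $\liminf J\ge1$ is bounded in $X$. The claims for this case follow from continuity and Theorem 5.1.

Suppose that $P=\{\rho\}$. Take $r=\rho$ and $\psi_x=1+d(Q-Q(\rho))$. Then $J_x\ge1$ and $E_x=\int\psi_x\,d\mu_x\le n_x$. As $d\to\infty$ the support shrinks to a point, so (8) gives $E_x\to0$.

(a) By Proposition 6.1, $J_x\ge1$ implies $E_x\ge1/B_\rho$, strictly if $d>0$. So $x^\circ$ is the only minimizer in (9), and $\tilde x_N\to x^\circ$ by (c).

(b) Let $q$ be the minimum of $Q$ over the dominant poles, and $q'\le q$ its minimum over $P$. The hypothesis is $q+q'>0$. For small $\epsilon>0$, apply (6) with
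$$d=\epsilon,\qquad B_r=B_\rho\big(1+\epsilon(q-q')\big),\qquad n=(1-\epsilon q)/B_\rho.$$
At a dominant pole, (5) gives $U_x(p)=nB_\rho+\epsilon Q(p)+O(\epsilon^2)\ge1-O(\epsilon^2)$. The other poles lie inside $C_r$, where $U_x(p')=nB_r+\epsilon Q(p')\ge1-O(\epsilon^2)$. Therefore
$$E^\star\le E_x/J_x^2\le E^\circ\big(1-\epsilon(q+q')+O(\epsilon^2)\big)<E^\circ.$$
If $\hat\delta_N/\log N\to0$ along a subsequence, Lemma 3.1 gives a limit point of $\tilde x_N$ with $d=0$, $J\ge1$ and energy $E^\star<E^\circ$. This is impossible. ∎

Parts (a) and (b) give a necessary and sufficient condition whenever a pole farthest from $1$ is dominant, for instance for a single complex pair. The disc contains every nonzero $p\in\mathbb D$ with $|\arg p|\le\pi/3$, and none with $|\arg p|\ge\pi/2$. This agrees with the simulations in [4], although these use band-limited inputs, which Assumption 2 excludes.

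The gain can be quantified.

**Theorem 6.2.** *If $|1-p|\le e^{-q}$ for all $p\in P$, where $0<q\le\chi_\rho/c_\rho$, then*
$$E^\star\le\frac1{B_\rho+q^2/\chi_\rho}.\tag{30}$$
*Moreover, for every $\rho$ there is $q_0>0$ with the following property. If $P=\{p,\bar p\}$, $|p|=\rho$ and $q=-\log|1-p|\in(0,q_0)$, then equality holds in (30), and almost surely*
$$\hat\beta_N\to\rho^2,\qquad\frac{\hat\delta_N}{\log N}\to\frac{q}{2(B_\rho\chi_\rho+q^2)}.$$

*Proof.* Apply (6) with
$$r=\rho,\qquad n=(B_\rho+q^2/\chi_\rho)^{-1},\qquad d=nq/\chi_\rho.\tag{31}$$
Then $n\ge c_\rho d$, $J_x\ge nB_\rho+dq=1$ and $E_x=n$. This proves (30).

For the second claim, let $q\downarrow0$, so that $p$ tends to a nonreal point $p_0$ with $|1-p_0|=1$. By Lemma 3.1, the minimizers in (9) stay bounded. Each limit point $x$ has $E_x\le E^\circ$ and $U_x(p_0)\ge1$, so it equals $x^\circ$ by Proposition 6.1. Thus, for small $q$, every minimizer is close to $x^\circ$ and is described by (6). The Cauchy–Schwarz inequality gives
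$$\frac{U_x(p)^2}{E_x}\le\Psi(r):=\frac{\min(B_r,B_\rho)^2}{B_r}+\frac{V_r(p)^2}{\chi_r}.$$

For $r\ge\rho$, we have $\Psi(r)=B_r+q^2/\chi_r$, which is strictly decreasing. For $r\le\rho$ close to $\rho$, the first term has derivative $B_\rho^2/(rB_r^2)$, which is positive and bounded away from zero. By (5), $V_r(p)$ has a bounded derivative in $r$ and equals $q$ at $r=\rho$. So the second term has derivative $O(q+\rho-r)$.

Hence, for small $q$, $\Psi$ has a strict maximum at $\rho$ on a neighbourhood that does not depend on $q$. The point (31) attains $\Psi(\rho)$. By the equality case of the Cauchy–Schwarz inequality, it is the only minimizer. Theorem 6.1(c) completes the proof. ∎

For example, let $\rho=0.8$ and let all poles be within distance $1/2$ of $1$. Then $B_\rho\approx0.223$, $\chi_\rho\approx2.345$ and $c_\rho\approx3.097$, and (30) gives $E^\star<0.53\,E^\circ$.

Our last result shows that the disc is a property of marginal likelihood tuning. The kernels themselves allow a gain in a larger region.

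**Proposition 6.2.** *Suppose that all dominant poles have positive real part and that $r_-$ is small enough. Then there are deterministic hyperparameters, depending on $P$ and $N$, for which*
$$\limsup_{N\to\infty}\frac N{\log N}\,\mathbb E\|\hat g-g\|_\Phi^2<\frac{\sigma^2}2E^\circ.$$

*Proof.* For $p\ne0$, the function $r\mapsto\Gamma(p,r)$ has value $B_{|p|}$ and derivative $(|p|^{-2}-1)\operatorname{Re}p$ at $r=0$. Also $\Gamma(0,r)=B_r$. So for some small $r\notin P$ we have $\Gamma(p,r)>B_\rho$ at every pole.

Take $d=1$ and let $F\downarrow-Q(r)$. Then $U_x(p)/n_x\to\Gamma(p,r)$. After rescaling, we obtain $x=(r,F,d)$ with $J_x>1$ and $n_x<E^\circ$.

Now use the hyperparameters $(r,LF,\lfloor Ld\rfloor)$, with $\sigma=1$ as before. By (12), $NR\to0$. By (22) and (24),
$$N\,\mathbb E\|\hat g-g\|_\Phi^2\le(1+o(1))\big(\operatorname{tr}H+a^\top(I-H)a\big)+o(1)=(n_x+o(1))L.\qquad∎$$

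Summing over $N$, this choice has expected accumulated error below that of every fixed order by a constant factor. If a dominant pole also satisfies $|1-p|\ge1$, Theorem 6.1(a) shows that the marginal likelihood misses this gain.

## 7 Conclusions

We have determined the exact accumulated error of the TC$\delta$ and DC$\delta$ estimators when the order is tuned by marginal likelihood. To first order, all fixed orders are equivalent. A free order is strictly better when the poles lie in the disc $|1-z|<1$, and no better when a dominant pole lies outside it.

Three points remain open. First, the dominant poles may lie inside the disc while another pole violates the product condition of Theorem 6.1(b). Formula (9) still gives the exact constant there, but we do not know whether it always equals $E^\circ$. Second, the threshold $q_0$ in Theorem 6.2 is not explicit. Third, (16) concerns the accumulated error, and we do not claim that $N\|\hat g_N-g\|_\Phi^2/\log N$ converges without averaging.
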